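# No-Regret Traders Discover Rational Expectations Prices in Double Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A double auction should move goods to those who value them most, and its price should reflect what the traders know collectively. We prove that it does both when the traders have no model of the market and only learn to avoid regret. Each valuation depends on a private signal and on a hidden state, which an adversary may change in every round. The traders need no common prior or common algorithm.

Suppose that $n$ traders have average regret $\varepsilon$ per round, and that on the order of $\log n$ of their bids in each round are exploratory. In a class of markets that includes that of Reny and Perry, a market-clearing auction then tracks the fully revealing rational expectations price with mean squared error $O(\varepsilon+1/n)$. The welfare loss per trader obeys the same bound. Even an estimator that sees every signal cannot beat the rate $1/n$.

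With more exploration, we obtain convergence for the Average, McAfee, trade-reduction and VCG mechanisms. For finite common-value markets we determine exactly when learning aggregates information. In sufficiently large markets with a vanishing share of noise traders, convergence also holds in every equilibrium among forward-looking traders.

## 1 Introduction

Participants in markets for energy, computing capacity or financial assets rarely know what a good is worth to them before they trade. Basu and Sankararaman [1] model this as a repeated double auction with bandit feedback on both sides. They obtain logarithmic social regret under the Average mechanism when all buyers bid upper confidence bounds and all sellers bid lower confidence bounds. They leave open both other mechanisms and traders who plan ahead.

Two assumptions separate that result from the usual meaning of price discovery. First, everyone follows a prescribed protocol. Second, valuations are fixed and private, so nobody knows anything about another trader's valuation. The classical claim for markets [2] is that self-interested traders, each holding a fragment of information, produce a price that combines the fragments. Its formal version is the *fully revealing rational expectations equilibrium*.

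Reny and Perry [3] proved that a large double auction generically *has* a Bayes–Nash equilibrium close to this outcome. Playing that equilibrium requires knowing the information structure and anticipating the other traders' strategies. We ask whether traders who know neither will reach the outcome by learning. We show that they will, under any no-regret algorithms with a little exploration.

### 1.1 Main Contributions

1. **Price discovery at the statistical rate.** In a market-clearing auction, squared price error and per-trader welfare loss are $O(\varepsilon+1/n)$ (Theorem 3). The traders need only explore $O(\log n)$ times per round in total. Independent Exp3 learners attain $\tilde O(T^{-1/3}+1/n)$ over $T$ rounds. The price error cannot be $o(1/n)$, and exploration cannot be dropped (Propositions 6 and 7).

2. **General mechanisms.** For every mechanism in a broad class, welfare loss and mispricing are bounded by regret, the bid–ask spread and a sampling term (Theorem 2). Traders may be heterogeneous, and no densities are required.

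3. **An exact criterion for common values.** Either all exploring no-regret populations reveal the value, or no exploring population does (Theorem 8).

4. **Forward-looking traders.** With noise traders, convergence holds in every equilibrium of the $T$-round game when $n$ is large compared with $T^2$ (Theorem 5).

To our knowledge, these are the first results showing that arbitrary no-regret learning aggregates information in a double auction. Earlier large-market efficiency bounds of this kind [4, 5] concern private values.

## 2 System Model

There are $N\ge1$ buyers and $M\ge1$ sellers. Put $n=N+M$ and $n_0=\min(N,M)$. Every trader has use for one unit of the good. Trader $i$ begins each round with $e_i$ units, where $e_i=1$ for sellers and $e_i=0$ for buyers.

### 2.1 Interaction Protocol

Round $t\in[T]$ has four steps.

1. A hidden state $\omega_t\in\Omega$ is chosen, possibly by an adversary who knows the past.
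2. The traders receive independent private signals $x_{i,t}\sim F_i(\cdot\mid\omega_t)$. Trader $i$ has valuation $v_{i,t}=v_i(x_{i,t},\omega_t)\in[0,1]$.
3. Each trader submits a bid $b_{i,t}\in[0,1]$, using her past observations, her signal and fresh private randomness.
4. The auction sets final holdings $a_{i,t}\in\{0,1\}$, with $\sum_i a_{i,t}=M$, and prices $p_{i,t}$. Trader $i$ has utility $u_{i,t}(b_t)=(a_{i,t}-e_i)(v_{i,t}-p_{i,t})$.

A trader who buys or sells observes her price and a noisy valuation in $[0,1]$ with mean $v_{i,t}$. The noise is independent of the bids. A trader who does not trade gets no such sample. Nobody needs to know $\omega_t$, $F_i$ or the function $v_i$.

Let $\mathcal F_t$ be generated by the past and $\omega_t$. Bids are independent given $\mathcal F_t$. Theorems 2 and 3 use nothing else about step 3, so they also allow traders to have information about the state. The market of [1] has one state and no signals.

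### 2.2 Double auction mechanisms

Rank all bids as $y_1\ge\dots\ge y_n$, breaking ties by a fixed priority order at each bid level. Set $y_0=1$ and $y_{n+1}=0$. The *break-even index* $K$ is the number of buyers among the top $M$ bidders.

Write $b_{(1)}\ge b_{(2)}\ge\cdots$ for the buyers' bids and $s_{(1)}\le s_{(2)}\le\cdots$ for the sellers' bids, with $b_{(0)}=s_{(M+1)}=1$ and $b_{(N+1)}=s_{(0)}=0$. The *marginal bids* are $b_{(K)},b_{(K+1)},s_{(K)},s_{(K+1)}$. They satisfy
$$y_M=\min(b_{(K)},s_{(K+1)})\ \ge\ \max(b_{(K+1)},s_{(K)})=y_{M+1}.\tag{1}$$

An auction is **standard** if it has two properties:

- The best $K-1$ buyer–seller pairs trade, the $K$-th pair may trade, and nobody else does.
- The buyers' price and the sellers' price are functions of the marginal bids, and lie in their convex hull $J(b)$.

The Average mechanism of [1], with price $(b_{(K)}+s_{(K)})/2$, is standard. So are VCG, trade reduction and McAfee's mechanism [6]. We write $p_t$ for the buyers' price, computed even if nobody trades.

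A standard auction is **clearing** if all $K$ pairs trade at one price $\pi(y_M,y_{M+1})\in[y_{M+1},y_M]$. This includes the usual $k$-double auctions. For clearing auctions we use the smaller interval $J(b)=[y_{M+1},y_M]$.

The *window* $I(b)$ is the smallest closed interval containing $J(b')$ for every $b'$ that differs from $b$ in at most one bid. Its length is the **spread** $\sigma(b)$, and we put $\sigma_t=\sigma(b_t)$. For clearing auctions, $I(b)\subseteq[y_{M+2},y_{M-1}]$. The definitions give the following property.

> **(W)** At $b$, and after any one trader changes her bid, all prices lie in $I(b)$. A trader bidding above $I(b)$ ends with a unit. A trader bidding below $I(b)$ ends without one.

### 2.3 Rational expectations benchmark

A *rule* is a possibly randomized map from a trader's signal to a bid. Write $\mathbb P_\omega$ and $\mathbb E_\omega$ for probability and expectation in state $\omega$.

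**Assumption A.** There are prices $P(\omega)\in[0,1]$ and *revealing rules* $\beta_i$ such that, in every state:

- **(A1)** $\sum_i\mathbb P_\omega(\beta_i>P(\omega))\le M\le\sum_i\mathbb P_\omega(\beta_i\ge P(\omega))$.
- **(A2)** Almost surely, $v_i(x_i,\omega)$ lies weakly between $P(\omega)$ and $\beta_i(x_i)$.

Together these imply (A1) with $v_i$ in place of $\beta_i$. So $P(\omega)$ would clear expected demand if the state were public. This is the fully revealing rational expectations price. We measure mispricing by
$$D_\omega(p)=\frac1n\int_{P(\omega)}^{p}\Big(M-\sum_i\mathbb P_\omega(\beta_i>z)\Big)\,dz\ \ge 0 .$$

The market is **regular**, with constants $L,\ell>0$, if in every state it also satisfies:

- **(R1)** The law of $v_i$ and the law of $\beta_i$, each averaged over $i$, have densities at most $L$.
- **(R2)** $D_\omega(p)\ge\ell\,(p-P(\omega))^2$ for all $p\in[0,1]$.

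Our main example is an **RP market**. States and signals lie in $[0,1]$, and $M/n\in[\kappa_0,1-\kappa_0]$ for a fixed $\kappa_0>0$. All traders share a valuation function $v$ and a signal density $f(x\mid\omega)>0$, both $C^1$ on $[0,1]^2$. We require $\partial_xv>0$, $\partial_\omega v\ge0$, and $\partial_\omega F(x\mid\omega)<0$ for $0<x<1$. After rescaling values, this includes the environment of [3], whose strict affiliation condition implies the last inequality.

**Proposition 1.** *Assumption A holds in each of the following cases.*

1. *Values are private: $v_i(x,\omega)$ does not depend on $\omega$.*
2. *$\Omega=[0,1]$, $P$ is continuous and nondecreasing, and each $v_i$ is nondecreasing in $\omega$. Moreover, some deterministic rules $\phi_i$ satisfy (A1), and $\phi_i(x)-P(\omega)$ has the sign of $v_i(x,\omega)-P(\omega)$ whenever the latter is nonzero.*
3. *The market is an RP market. It is then regular and has deterministic Lipschitz revealing rules, with constants depending only on $v,f,\kappa_0$.*

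By case 2, when values rise with the state, it suffices that *some* bids implement the competitive outcome.

### 2.4 Regret definition

The regret of trader $i$ against a rule $\phi$ is
$$R_i(T;\phi)=\mathbb E\sum_{t=1}^T\big[u_{i,t}(\phi(x_{i,t}),b_{-i,t})-u_{i,t}(b_t)\big].$$
This is external regret, which a trader can control by herself. It differs from the individual regret of [1], which compares with the outcome when everybody bids truthfully.

Social regret compares with the best allocation in each round:
$$R_{SW}(T)=\mathbb E\sum_{t=1}^T\Big[\max_{|S|=M}\sum_{i\in S}v_{i,t}-\sum_i a_{i,t}v_{i,t}\Big].$$
We report
$$\mathrm{Loss}=\frac{R_{SW}(T)}{nT},\qquad \mathrm{MSE}=\frac1T\sum_{t=1}^T\mathbb E\big(p_t-P(\omega_t)\big)^2 .$$

## 3 Decentralized Bidding without a Common Protocol

We place two conditions on behavior.

**Low regret.** Play is *$(\varepsilon,h)$-no-regret* if there are rules $\tilde\beta_i$ with $|\tilde\beta_i-\beta_i|\le h$ and
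$$\sum_iR_i(T;\tilde\beta_i)\le\varepsilon nT .$$
Here $\varepsilon$ may be any real number, and $h$ allows for discretization. A trader need not know $\beta_i$. It is enough that she competes with a class of rules containing an approximation to it.

**Exploration.** We use one of two conditions, each required in every round conditionally on $\mathcal F_t$.

- *Coin exploration of mass $\lambda$:* trader $i$ bids each of $0$ and $1$ with probability at least $\gamma_i$, where $\sum_i\gamma_i=\lambda$.
- *Uniform exploration at rate $\gamma$:* each bid falls in any given subinterval of $[0,1]$ with probability at least $\gamma$ times its length.

A standard algorithm achieves low regret. Suppose signals lie in $[0,1]$ and $T\ge2$, and let $k=\lceil T^{1/6}\rceil$. **Binned Exp3** splits the signals into $k$ equal bins and runs one copy of Exp3 per bin on the bids $\{0,1/k,\dots,1\}$ [7, 8]. To add exploration, the trader occasionally submits a random bid and skips the update.

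**Key insights.** Suppose the price $p$ is below $P(\omega)$. At that price, the revealing rules would have more than $M$ traders hold the good. The additional holders have $p<\beta_i<P(\omega)$, so (A2) gives $v_i\ge\beta_i>p$. Each of them would profit. The case $p>P(\omega)$ is symmetric. Mispricing therefore creates regret, although no trader can see the mispricing.

The obstacle is that a deviating trader moves the price and may lose about $\sigma$. Charging this to all $n$ traders is too costly for the rate $1/n$. We show that the total cost is at most half the misallocation, plus a fraction of the mispricing, plus terms of order $n\sigma^2+1$. Coin exploration then makes $\mathbb E\sigma^2$ a small fraction of the squared price error, so this term is absorbed too.

## 4 Regret Upper Bound

The first theorem applies to every standard mechanism.

**Theorem 2.** *Under Assumption A, $(\varepsilon,h)$-no-regret play in a standard auction satisfies*
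$$\mathrm{Loss}+\frac1T\sum_{t=1}^T\mathbb E\,D_{\omega_t}(p_t)\ \le\ \varepsilon+h+\frac4{\sqrt n}+\frac3T\sum_{t=1}^T\mathbb E\,\sigma_t .$$
*Under uniform exploration at rate $\gamma$, the last term is $O\big(\log n/(\gamma n_0)\big)$.*

Our main theorem gives the faster rate in regular markets.

**Theorem 3.** *There are constants $C,c>0$, depending only on $L$ and $\ell$, such that $(\varepsilon,h)$-no-regret play in a regular market satisfies*
$$\mathrm{Loss}+\frac\ell2\,\mathrm{MSE}\ \le\ 2\varepsilon+C\Big(h^2+\frac1n+\psi\Big),$$
*where:*

- *(a) $\psi=e^{-c\lambda}$ for a clearing auction with coin exploration of mass $\lambda$. In particular, $\psi\le1/n$ once $\lambda\ge c^{-1}\log n$.*
- *(b) $\psi=\big(\log n/(\gamma n_0)\big)^2$ for a standard auction with uniform exploration at rate $\gamma$.*

**Corollary 4.** *Fix an RP market, and let $\gamma_0=\min\{1/2,\ \log n/(cn)\}$.*

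- *(a) In a clearing auction, suppose each trader runs binned Exp3, but with probability $2\gamma_0$ bids a fair coin in $\{0,1\}$. Then*
$$\mathrm{Loss}+\mathrm{MSE}=O\big(T^{-1/3}\sqrt{\log T}+\log n/n\big).$$
- *(b) In any standard auction, suppose she instead bids uniformly with probability $(\log n/n)^{2/3}$. Then the same bound holds with $(\log n/n)^{2/3}$ in place of $\log n/n$.*
- *(c) In a one-shot clearing auction, suppose each bid is independently replaced by a fair coin with probability $2\gamma_0$. Then every Bayes–Nash equilibrium, for every prior on the state, has $\mathrm{Loss}+\mathrm{MSE}=O(\log n/n)$.*

| | Exploratory bids per round | MSE |
|---|---|---|
| Clearing auction, binned Exp3 | $O(\log n)$ | $\tilde O(T^{-1/3}+n^{-1})$ |
| Any standard auction, binned Exp3 | $\tilde O(n^{1/3})$ | $\tilde O(T^{-1/3}+n^{-2/3})$ |
| Lower bound, any mechanism | any number | $\Omega(n^{-1})$ |

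*Table 1: Price error in RP markets. The upper bounds also hold for Loss.*

**Changing states.** The bounds hold for every state process. The traders learn how to respond to their signals, and the auction recovers the current price from fresh signals in each round.

**Fixed private valuations.** In the market of [1], take $\beta_i=v_i$. For the Average mechanism with $n_0=\Theta(n)$ and $\gamma=n^{-1/2}$, Theorem 2 gives
$$R_{SW}(T)\le\sum_iR_i(T;v_i)+O(T\sqrt n\log n).$$
This does not imply the logarithmic bound that [1] obtains under its protocol. Our residual loss per trader vanishes as the market grows, and need not vanish for fixed $n$.

**Incentives and deviations.** A patient trader might accept regret in order to influence later bids. To address this, consider the following Bayesian game.

Nature draws a market and a state sequence from a prior, and gives the traders arbitrary private information about the draw. Every possible market is regular with the same $L,\ell$. Each has signals in $[0,1]$ and deterministic $\Gamma$-Lipschitz revealing rules.

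Of the $n$ traders, $m$ are *noise traders*, where $1\le m<n_0$. They bid a fresh fair coin in each round. They are ranked first among bids of $1$ and last among bids of $0$. The remaining traders maximize expected total utility. Each observes the prices and her own signals, holdings and feedback.

**Theorem 5.** *Let the auction be clearing and $T\ge2$. Suppose no strategic trader can gain more than $\delta T$ by changing her entire strategy. Then, on average over the prior,*
$$\mathrm{Loss}+\mathrm{MSE}=O\Big(\delta+T^{-1/3}\sqrt{\log T}+\frac T{\sqrt m}+\frac mn\Big),$$
*with a constant depending only on $L,\ell,\Gamma$.*

In exact equilibria, both errors therefore vanish when $T\to\infty$ and $T^2\ll m\ll n$.

### 4.1 Proof Outline of the Upper Bounds

**Regret decomposition.** Lemma 9 considers each trader's gain from switching to her revealing rule. It bounds the sum of these gains from below by misallocation plus mispricing, minus two errors caused by the spread. It holds for every bid profile.

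**Sampling error.** Lemma 10 replaces realized demand by expected demand, uniformly over prices. The uniformity lets us ignore how the price depends on the signals.

**Bounding the spread.** Uniform exploration fills the gaps between bids (Lemma 11). Coin exploration randomizes which bid is marginal, so a large spread forces a much larger price error (Lemma 12).

Appendix A gives the proofs. Appendix C proves Theorem 5 by coupling the market with and without one trader's deviation.

## 5 Lower Bounds

The proofs for this section are in Appendix B.

### 5.1 $\Omega(1/n)$ lower bound on price error

**Proposition 6.** *Fix $v,f,\kappa_0$ defining RP markets. For every $n$ there is an i.i.d. state process under which every estimator of $P(\omega_t)$, based on the past and all current signals, has mean squared error $\Omega(1/n)$.*

### 5.2 Constant loss without exploration

**Proposition 7.** *Consider an RP market and a clearing auction. For every $\lambda\in[0,1]$, there is play with coin exploration of mass $\lambda$ in which every trader has regret at most $4\lambda T$ against every rule, yet $\mathrm{Loss}\ge c_0-2\lambda/n$. Here $c_0>0$ depends only on $v,f,\kappa_0$.*

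Thus a bound of the form $O(\varepsilon+1/n)$ requires $\lambda=\Omega(1)$, while $\lambda=O(\log n)$ suffices.

### 5.3 The exact boundary for common values

Let the state and signal sets be finite, and let $M/n\in[\kappa_0,1-\kappa_0]$. Suppose all traders have the same signal law and the same value $\theta(\omega)$. Let $\theta_1<\dots<\theta_r$ be the possible values, with $r\ge2$ and smallest gap $\Delta$. Consider the following linear version of the betweenness property of Siga and Mihm [9].

> **(B)** There are functions $g_1\ge\dots\ge g_{r-1}$ of the signal such that $\mathbb E_\omega g_k>0$ when $\theta(\omega)>\theta_k$, and $\mathbb E_\omega g_k<0$ otherwise.

**Theorem 8.** *Consider any standard auction.*

- *(a) If (B) holds, then Assumption A holds with $P=\theta$. Every $(\varepsilon,h)$-no-regret play with uniform exploration at rate $\gamma$ satisfies*
$$\frac1T\sum_t\mathbb E|p_t-\theta(\omega_t)|\le C'\Big(|\varepsilon|+h+\frac1{\sqrt n}+\frac{\log n}{\gamma n}\Big).$$
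- *(b) If (B) fails and states are i.i.d. uniform, then every play with uniform exploration at rate $\gamma$ satisfies, in every round,*
$$\mathbb E|p_t-\theta(\omega_t)|\ge\frac{\Delta}{4|\Omega|}-C'\,\frac{\log n}{\gamma n}.$$

*The constant $C'$ depends only on the signal laws, $\theta$ and $\kappa_0$.*

## 6 Related Work

**Information aggregation in equilibrium.** Wilson [10], Milgrom [11], Pesendorfer and Swinkels [12], and Kremer [13] study symmetric equilibria of large common-value auctions. Reny and Perry [3] treat double auctions, and our revealing rule for RP markets is their limiting equilibrium bid. Siga and Mihm [9] characterize when an aggregating equilibrium exists with a continuum of traders. Theorem 8 concerns all exploring no-regret play in finite markets.

We understand that a working paper of Kazumori [14] announces convergence of all nontrivial one-shot equilibria, so we do not claim the qualitative part of Corollary 4(c) as new. Vives [15] obtains rates for linear equilibria of Gaussian markets. Ostrovsky [16] proves aggregation in all equilibria of certain dynamic markets with Bayesian traders.

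**Learning rational expectations.** Bray [17] and Blume and Easley [18] study price takers who estimate a model relating prices to states. Our traders estimate no such model, and their bids set the price.

**Efficiency of large markets.** Summing the gains from fixed deviations is the smoothness method [19, 20]. Using noise to limit price impact follows Swinkels [21], Feldman et al. [4], and Cole and Tao [5]. The closest in method is [4]. It gives relative welfare loss $O(n^{-1/2})$ in uniform-price auctions with independent private values, when each bidder is absent with constant probability. Our additions are the deviation inequality for interdependent values, the conclusion about prices, and the absorption argument giving $1/n$ with logarithmic noise. The binomial shift estimate in Lemma 12 is familiar from differential privacy [22].

Faster welfare rates are known for private-value Bayes–Nash equilibria [23, 24]. The price of anarchy with interdependent values is studied in [25, 26].

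**Learning in two-sided markets.** Besides [1], bandit learning has been studied for VCG [27] and for matching with transfers [28], with a platform running the algorithm. Pennanen [29] studies repeated double auctions in which traders bid their indifference prices.

**Large repeated games.** Theorem 5 uses the principle that noise hides individual deviations and so prevents punishment [30, 31].

## 7 Conclusion and Future Work

Low regret and a little exploration make a large double auction efficient and its prices informative. In regular markets with a clearing auction, independent bandit learners eventually match, up to a logarithmic factor, the worst-case accuracy of an observer who sees every signal.

We do not know whether the logarithm in the exploration requirement is necessary, or whether the Average mechanism admits the rate $1/n$. We have not optimized the dependence on $T$. Theorem 5 does not cover horizons of order $\sqrt n$ or longer. Markets that violate (A2), such as some in which valuations fall as the price rises, need a different argument.

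## A Proofs from Sections 2 and 4

### A.1 Proof of Proposition 1

*Case 1.* Take $\beta_i=v_i$, and let $P(\omega)$ be a $(1-M/n)$-quantile of the average law of the valuations.

*Case 2.* Set $\beta_i(x)=1$ if $\phi_i(x)>P(1)$, set $\beta_i(x)=0$ if $\phi_i(x)<P(0)$, and set $\beta_i(x)=\phi_i(x)$ otherwise. No comparison with any $P(\omega)$ changes, so (A1) holds.

By the sign condition, $\beta_i\ge P(\omega)$ implies $v_i\ge P(\omega)$, and likewise for $\le$. This gives (A2) in the first two situations.

In the third, $\beta_i(x)=P(\omega')$ for some $\omega'$, and hence $v_i(x,\omega')=\beta_i(x)$. For $\omega\le\omega'$ we get
$$P(\omega)\le v_i(x,\omega)\le v_i(x,\omega')=\beta_i(x).$$
For $\omega\ge\omega'$ the inequalities reverse.

*Case 3.* Put $\kappa=M/n$ and define $\xi(\omega)$ by $F(\xi(\omega)\mid\omega)=1-\kappa$. Since $f$ is bounded, $\xi$ stays in a fixed compact subinterval of $(0,1)$. Therefore $\xi'=-\partial_\omega F/f$ lies between two positive constants.

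Let $\hat\omega$ be the inverse of $\xi$, extended by $0$ to the left and by $1$ to the right. Following [3], set
$$\beta(x)=v(x,\hat\omega(x)),\qquad P(\omega)=v(\xi(\omega),\omega)=\beta(\xi(\omega)).$$
The difference quotients of $\beta$ lie between $\min\partial_xv>0$ and a constant $\Gamma$. In particular $\mathbb P_\omega(\beta>P(\omega))=\kappa$, which gives (A1).

If $x\ge\xi(\omega)$, then $\hat\omega(x)\ge\omega$, so $P(\omega)\le v(x,\omega)\le\beta(x)$. The other case is symmetric. This gives (A2).

Condition (R1) holds with $L=\max f/\min\partial_xv$. For $z\in[\beta(0),\beta(1)]$,
$$|\kappa-\mathbb P_\omega(\beta>z)|\ge\frac{\min f}{\Gamma}\,|z-P(\omega)|.$$
For other $z\in[0,1]$, the left side is at least $\kappa_0\ge\kappa_0|z-P(\omega)|$. Integration gives (R2). ∎

### A.2 The one-round inequality

Until the end of A.4, fix a round, condition on $\mathcal F_t$, and drop $t$. Write $P=P(\omega)$ and $d=|p-P|$. Let $v_i,\beta_i,\tilde\beta_i$ denote realized values. Let $a_i'$ and $u_i'$ be the holding and utility of trader $i$ if she alone switches to $\tilde\beta_i$.

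For $a\in\{0,1\}$, define $\varphi(w,a)=w^+-aw$, which lies in $[0,|w|]$. Put
$$G=\sum_i(u_i'-u_i),\qquad \Lambda=\sum_i\varphi(v_i-P,a_i),\qquad H(z)=Mz+\sum_i(\beta_i-z)^+ .$$

Every allocation has welfare at most $MP+\sum_i(v_i-P)^+$. The realized welfare is $MP+\sum_ia_i(v_i-P)$. So $\Lambda$ is an upper bound on this round's welfare loss. Also, the expected sum of $G$ over all rounds is $\sum_iR_i(T;\tilde\beta_i)\le\varepsilon nT$.

**Lemma 9.** *Let*
$$Q_1=\#\{i:|\beta_i-p|\le\sigma+h\},\qquad Q_2=\#\{i:u_i'-u_i\ne(a_i'-a_i)(v_i-p)\}.$$
*Under (A2),*
$$G\ge\Lambda+H(p)-H(P)-(\sigma+h)Q_1-2\sigma Q_2 .$$

*Proof.* By (W), a trader's prices before and after her deviation are both within $\sigma$ of $p$. Hence
$$G\ge\sum_i(a_i'-a_i)(v_i-p)-2\sigma Q_2 .$$
By (A2), $v_i-P$ equals $\beta_i-P$ times a number in $[0,1]$. Thus $\varphi(v_i-P,a)\le\varphi(\beta_i-P,a)$. Using $\sum_ia_i=M$,
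$$\begin{aligned}
\sum_i(a_i'-a_i)(v_i-p)
&=\Lambda-\sum_i\varphi(v_i-P,a_i')+(P-p)\Big(\sum_ia_i'-M\Big)\\
&\ge\Lambda-\sum_i\varphi(\beta_i-P,a_i')+(P-p)\Big(\sum_ia_i'-M\Big)\\
&=\Lambda-H(P)+Mp+\sum_ia_i'(\beta_i-p)\\
&=\Lambda+H(p)-H(P)-\sum_i\varphi(\beta_i-p,a_i').
\end{aligned}$$
If $|\beta_i-p|>\sigma+h$, then $\tilde\beta_i$ lies outside the window, on the same side of $p$ as $\beta_i$. By (W), $\varphi(\beta_i-p,a_i')=0$. Each of the other $Q_1$ terms is at most $\sigma+h$. ∎

**Lemma 10.** *For independent real random variables $X_1,\dots,X_n$, let*
$$W_X=\sup_z\Big|\sum_i\big(\mathbf 1\{X_i>z\}-\mathbb P(X_i>z)\big)\Big|.$$
*Then $\mathbb EW_X^2\le16n$.*

*Proof.* Let $\eta_i$ be independent uniform signs. Symmetrization gives
$$\mathbb EW_X^2\le4\,\mathbb E\sup_z\Big|\sum_i\eta_i\mathbf 1\{X_i>z\}\Big|^2 .$$
Condition on the $X_i$ and sort them. The sums are then partial sums of an $n$-step simple random walk. Doob's $L^2$ inequality bounds the expected squared maximum by $4n$. ∎

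Since $H(p)-H(P)=\int_P^p\big(M-\#\{i:\beta_i>z\}\big)\,dz$, we have
$$H(p)-H(P)\ge nD_\omega(p)-W_\beta\,d.\tag{2}$$

### A.3 Bounding the spread

**Lemma 11.** *In a standard auction with uniform exploration at rate $\gamma$,*
$$\mathbb E\sigma^2=O\Big(\big(\log n/(\gamma n_0)\big)^2\Big).$$

*Proof.* Add the points $0$ and $1$ to each side's bids, and let $g$ be the longest gap between consecutive points on either side. By (1), $y_M$ belongs to both $[b_{(K+1)},b_{(K)}]$ and $[s_{(K)},s_{(K+1)}]$. So every marginal bid is within $g$ of $y_M$.

Changing one bid at most doubles $g$, and moves $y_M$ by at most $g$. Therefore $I(b)\subseteq[y_M-3g,\,y_M+3g]$ and $\sigma\le6g$.

Let $k=\lfloor\gamma n_0/(3\log n)\rfloor$. If $k=0$, use $\sigma\le1$. Otherwise split $[0,1]$ into $k$ equal cells. The probability that some cell contains no bid from one of the sides is at most $2ke^{-\gamma n_0/k}\le2/n^2$. Outside this event, $g\le2/k$. Hence $\mathbb E\sigma^2\le144/k^2+2/n^2$. ∎

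**Lemma 12.** *For each $\eta>0$ there are $C_\eta,c_\eta>0$ such that, in a clearing auction with coin exploration of mass $\lambda$,*
$$\mathbb E\sigma^2\le\eta\,\mathbb Ed^2+C_\eta e^{-c_\eta\lambda}.$$

*Proof.* Given $\mathcal F_t$, both $\sigma$ and $d$ are functions of the bids. We may generate the bids by letting trader $i$ independently toss a fair coin with probability $2\gamma_i$, and otherwise draw from a residual law.

Condition on the set of coin tossers, of size $m$, and on the other bids $c_1\ge\dots\ge c_{n-m}$. Put $c_j=1$ for $j\le0$ and $c_j=0$ for $j>n-m$. If $Z\sim\mathrm{Bin}(m,1/2)$ coins show $1$, then $y_j=c_{j-Z}$.

For every integer $z$, define $p(z)=\pi(c_{M-z},c_{M+1-z})$. The realized price is $p(Z)$. Moreover, $p(Z+2)\ge y_{M-1}$ and $p(Z-2)\le y_{M+2}$. Thus
$$\sigma\le p(Z+2)-p(Z-2).$$
Let $\chi(z)=(p(z)-P)\,|p(z)-P|\in[-1,1]$ and $w_j=\mathbb P(Z=j)$. For real $a\ge b$ we have $(a-b)^2\le2(a|a|-b|b|)$. It follows that
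$$\mathbb E\sigma^2\le2\,\mathbb E[\chi(Z+2)-\chi(Z-2)]\le2\sum_j|\chi(j)|\,|w_{j-2}-w_{j+2}|.\tag{3}$$

We have $w_{j+1}/w_j=(m-j)/(j+1)$. So there are $\zeta>0$ and $m_0\ge2/\zeta$, depending only on $\eta$, such that
$$|w_{j-2}-w_{j+2}|\le\tfrac\eta2\,w_j\qquad\text{whenever } m\ge m_0\text{ and }|j-m/2|\le2\zeta m .$$
For $m\ge m_0$, these terms contribute at most $\eta\,\mathbb E|\chi(Z)|=\eta\,\mathbb Ed^2$ to (3). By Hoeffding's inequality, the other terms contribute at most
$$4\,\mathbb P(|Z-m/2|\ge\zeta m)\le8e^{-2\zeta^2m}.$$
For $m<m_0$, use $\sigma\le1$. In all cases the conditional bound is $\eta\,\mathbb Ed^2+C_\eta e^{-2\zeta^2m}$.

Finally, remove the conditioning, using
$$\mathbb Ee^{-2\zeta^2m}=\prod_i\big(1-2\gamma_i(1-e^{-2\zeta^2})\big)\le\exp\big(-2\lambda(1-e^{-2\zeta^2})\big).\qquad∎$$

### A.4 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Use $Q_1,Q_2\le n$ and $d\le1$ in Lemma 9 and (2). This gives
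$$\Lambda+nD_\omega(p)\le G+W_\beta+n(3\sigma+h).$$
Take expectations, sum over rounds and divide by $nT$. Lemma 10 gives $\mathbb EW_\beta\le4\sqrt n$. The last claim follows from Lemma 11 and Jensen's inequality. ∎

*Proof of Theorem 3.* Let $W=\max(W_\beta,W_v)$, so that $\mathbb EW^2\le32n$. By (R1), any closed interval of length $s$ contains at most $Lns+2W$ of the $\beta_i$. The same holds for the $v_i$. This is true simultaneously for all intervals, including random ones. In particular,
$$Q_1\le2Ln(\sigma+h)+2W.$$

To bound $Q_2$, divide the traders into three groups.

*Group 1: $|\beta_i-P|\le d+\sigma+h$.* There are at most $2Ln(d+\sigma+h)+2W$ such traders.

*Group 2: other traders with $a_i=\mathbf 1\{\beta_i>P\}$.* Here $\tilde\beta_i$ is above the window if $a_i=1$, and below it if $a_i=0$. So $a_i'=a_i$. A trader who does not trade has utility zero both before and after deviating.

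A trading buyer remains in the top $M$ and bids above the whole window. The bids that determine her price are therefore unchanged unless she was the $K$-th buyer. In a clearing auction, the exception is instead the trader of overall rank $M$. Sellers are symmetric. Thus at most two members of this group count toward $Q_2$.

*Group 3: the remaining traders.* Suppose $\sigma>0$. At most $8Ln\sigma+2W$ of them have $|v_i-P|\le4\sigma$. For each of the others, (A2) shows that $v_i-P$ has the sign of $\beta_i-P$. Such a trader contributes $|v_i-P|>4\sigma$ to $\Lambda$, so there are at most $\Lambda/(4\sigma)$ of them.

Adding the three counts gives
$$2\sigma Q_2\le\tfrac12\Lambda+4\sigma+4Ln\sigma(d+5\sigma+h)+8\sigma W,$$
which also holds when $\sigma=0$. Lemma 9, (2) and (R2) now yield
$$G\ge\tfrac12\Lambda+\ell nd^2-d\,(W+4Ln\sigma)-C_0\big(n\sigma^2+nh^2+W(\sigma+h)+1\big),$$
where $C_0$ depends only on $L$. Apply
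$$d\,(W+4Ln\sigma)\le\frac{\ell nd^2}2+\frac{(W+4Ln\sigma)^2}{2\ell n},\qquad W(\sigma+h)\le\frac{W^2}{2n}+n\sigma^2+nh^2 .$$
Taking expectations, we obtain a constant $C_1=C_1(L,\ell)$ with
$$\frac{\mathbb E\Lambda}n+\ell\,\mathbb Ed^2\le\frac{2\,\mathbb EG}n+C_1\Big(\mathbb E\sigma^2+h^2+\frac1n\Big).\tag{4}$$

For (a), apply Lemma 12 with $\eta=\ell/(2C_1)$ and move $\frac\ell2\mathbb Ed^2$ to the left of (4). For (b), apply Lemma 11. Averaging over histories and rounds proves both parts. ∎

### A.5 Binned Exp3 and proof of Corollary 4

**Lemma 13.** *Let $\phi$ be constant on each bin, with values in the bid grid. Against arbitrary adaptive opponents, binned Exp3 has*
$$R_i(T;\phi)\le\rho(T):=\sqrt{8k(k+1)T\log(k+1)}.$$
*Exploring with probability $\alpha$ per round adds at most $2\alpha T$.*

*Proof.* Use the loss $(1-\text{observed utility})/2\in[0,1]$. Let $q_t$ be the distribution played by the active copy, and let $\hat l_t$ be its importance-weighted loss estimate. With learning rate $\eta$, each copy satisfies the usual exponential-weights inequality for every bid $b^*$:
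$$\sum_t\big(\langle q_t,\hat l_t\rangle-\hat l_t(b^*)\big)\le\frac{\log(k+1)}\eta+\frac\eta2\sum_t\sum_bq_t(b)\,\hat l_t(b)^2 .$$
The sums run over that copy's rounds.

Given the past, the state, the signals and the other bids, $\hat l_t$ is unbiased. The inner sum on the right has conditional expectation at most $k+1$. Summing over bins bounds the expected loss regret by $k\log(k+1)/\eta+\eta(k+1)T/2$. Choose the minimizing $\eta$ and multiply by two to return to utilities. Each exploratory round costs at most $2$. ∎

A $\Gamma$-Lipschitz rule is within $h=(\Gamma+1)/k$ of such a rule $\phi$. With $k=\lceil T^{1/6}\rceil$,
$$\rho(T)/T+h^2=O\big(T^{-1/3}\sqrt{\log T}\big).\tag{5}$$

*Proof of Corollary 4.* Parts (a) and (b) follow from Proposition 1, Theorem 3, Lemma 13 and (5). For (c), a trader can intend to bid $\beta_i$. The random replacement of her bid costs at most $4\gamma_0$, so equilibrium play is $(4\gamma_0,0)$-no-regret. Apply Theorem 3(a) with $T=1$. If $\gamma_0=1/2$, then $\log n/n\ge c/2$, and (a) and (c) are trivial. ∎

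## B Proofs of the Lower Bounds

### B.1 Proof of Proposition 6

By A.1, $P'=\partial_xv\cdot\xi'+\partial_\omega v$ is bounded below by a positive constant. Since $f$ is positive and $C^1$,
$$\mathrm{KL}\big(F(\cdot\mid\omega)\,\|\,F(\cdot\mid0)\big)\le\int\frac{(f(x\mid\omega)-f(x\mid0))^2}{f(x\mid0)}\,dx=O(\omega^2).$$

Draw the states independently and uniformly from $\{0,a/\sqrt n\}$. For a small constant $a>0$, Pinsker's inequality shows that the two laws of the $n$ signals are within total variation $1/2$. The past is independent of the current state, so every test errs with probability at least $1/4$.

Round any estimator to the nearer of the two prices. It follows that, with probability at least $1/4$, its error is at least half their distance. That distance is $\Omega(n^{-1/2})$. ∎

### B.2 Proof of Proposition 7

Let each trader bid a fair coin with probability $2\lambda/n$. Otherwise buyers bid $0$ and sellers bid $1$.

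If nobody else tosses a coin, a buyer can buy only at price $1$, and a seller can sell only at price $0$. So any rule earns at most $2\lambda$ per round in expectation. A trader's actual utility is nonnegative unless she tosses a coin, so its expectation is at least $-2\lambda/n$. Her regret is at most $4\lambda T$.

If a buyer bidding $0$ trades, then all trading sellers bid $0$. Otherwise all trading buyers bid $1$. In either case, the number of trades is at most the number of coin tossers. Expected gains from trade are therefore at most $2\lambda$ per round.

The optimal allocation does at least as well as forming $n_0$ fixed pairs and executing every profitable trade. Since $f$ and $\partial_xv$ are bounded below, each pair has expected gain at least a positive constant in every state. The total is at least $c_0n$. ∎

### B.3 Proof of Theorem 8

*(a)* Scale all the $g_k$ by one factor so that $|g_k|\le\kappa_0$. Let $\kappa=M/n$. Define a randomized rule with values in $\{\theta_1,\dots,\theta_r\}$ by
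$$\mathbb P(\beta>\theta_k\mid x)=\kappa+g_k(x),\qquad k<r.$$
This is possible because these numbers lie in $[0,1]$ and are nonincreasing in $k$.

By (B), the quantity $\kappa-\mathbb P_\omega(\beta>z)$ is negative for $z<\theta(\omega)$ and positive for $z\ge\theta(\omega)$. Its absolute value is at least
$$c'=\min\Big\{\kappa_0,\ \min_{k,\omega}|\mathbb E_\omega g_k|\Big\}>0 .$$
Thus (A1) holds, and $D_\omega(p)\ge c'|p-\theta(\omega)|$. Condition (A2) holds because $v_i=P$. Apply Theorem 2.

*(b)* We use the following theorem of Jogdeo and Samuels [32]: a sum of independent Bernoulli variables with mean $\mu$ has a median in $\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$.

Condition on the history before round $t$. Suppose that in every state the event $|p-\theta(\omega)|+\sigma<\Delta/2$ has probability greater than $1/2$. Let
$$z_k=(\theta_k+\theta_{k+1})/2,\qquad S_k=\#\{i:b_i>z_k\}.$$
The window contains $p$, $y_M$ and $y_{M+1}$. So on this event, $S_k\ge M+1$ if $\theta(\omega)>z_k$, and $S_k\le M-1$ otherwise.

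Given the state, $S_k$ is a sum of independent Bernoulli variables. The median theorem gives $\mathbb E_\omega S_k>M$ in the first case and $\mathbb E_\omega S_k<M$ in the second. Hence the functions
$$g_k(x)=\frac1n\sum_i\mathbb P(b_i>z_k\mid x_i=x)-\frac Mn$$
satisfy (B), a contradiction.

So in some state, $|p-\theta(\omega)|+\sigma\ge\Delta/2$ with probability at least $1/2$. That state has probability $1/|\Omega|$, which gives
$$\mathbb E|p-\theta(\omega)|+\mathbb E\sigma\ge\frac{\Delta}{4|\Omega|}.$$
Lemma 11 completes the proof. ∎

## C Deviations and Incentives of Forward-Looking Traders

We prove Theorem 5. Fix a strategic trader $i$ and compare two runs of the game. In the first, everyone follows the given strategies. In the second, $i$ switches to binned Exp3 without added exploration.

Use the same draws of Nature, signals, feedback noise and strategic traders' random numbers in both runs. We couple the noise traders' coins round by round.

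**One round of the coupling.** Suppose the other strategic traders have had identical observations so far. They then submit identical bids, which we rank as $c_1,c_2,\dots$.

Consider either run. Let $r$ be the rank of $i$ among the strategic traders. Let $Z$ be the number of coins showing $1$, and put $U=M-Z$. Because $m<n_0$, we have $1\le U\le n-m-1$. Thus the top $U$ strategic traders hold a unit, and the bids of strategic ranks $U$ and $U+1$ set the price.

Give the round a label:
$$\text{label}=\begin{cases}U&\text{if }U\le r-2,\\ U-1&\text{if }U\ge r+1,\\ *&\text{otherwise.}\end{cases}$$
If the label is an integer $j$, then exactly the first $j$ of the other strategic traders hold a unit, and the price is $\pi(c_j,c_{j+1})$. Equal integer labels therefore give these traders equal observations in the two runs.

Write $w_j=\mathbb P(U=j)$. This sequence is unimodal, and its maximum is at most $1/\sqrt m$. Label $j$ has probability $w_j$ for $j\le r-2$, probability zero for $j=r-1$, and probability $w_{j+1}$ for $j\ge r$. Hence
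$$\sum_j\big(w_j-\mathbb P(\text{label}=j)\big)^+=w_{r-1}+\sum_{j\ge r}(w_j-w_{j+1})^+\le\frac2{\sqrt m}.$$

This bound holds in both runs, whatever the two ranks of $i$. The two label laws therefore share mass at least $1-4/\sqrt m$ on the integers. Couple the coins so that the labels are equal integers with at least that probability. After a failure, use independent coins. The probability of any failure in $T$ rounds is at most $4T/\sqrt m$.

**Equilibrium implies low regret.** For each draw of Nature, let $\tilde\beta_i$ be the binned approximation to $\beta_i$ from A.5. Let $V,V'$ be the expected total utilities of $i$ in the two runs. Let $\tilde V,\tilde V'$ be the expected totals of $u_{i,t}(\tilde\beta_i(x_{i,t}),b_{-i,t})$ in those runs.

Average this last utility over the fresh coins of round $t$. The result depends only on Nature's draw, the signal of $i$ and the other strategic bids. It is the same in both runs unless the coupling has already failed. Utilities lie in $[-1,1]$, so
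$$|\tilde V-\tilde V'|\le 8T^2/\sqrt m .$$
Lemma 13 gives $V'\ge\tilde V'-\rho(T)$, and the hypothesis gives $V\ge V'-\delta T$. The regret of $i$ in the first run, averaged over the prior, is therefore
$$\tilde V-V\le\delta T+\rho(T)+8T^2/\sqrt m .$$

**Conclusion.** Each noise trader has regret at most $2T$. Together they provide coin exploration of mass $m/2$. Apply Theorem 3(a) conditionally on Nature's draw, with $\varepsilon$ equal to the conditional average regret. That inequality is linear in $\varepsilon$, so we may average it over the prior. Using (5), $1/n\le m/n$ and $e^{-cm/2}=O(m^{-1/2})$ gives the stated bound. ∎
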